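\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{observation}{Observation}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\newcommand{\opt}{\mathrm{opt}}

\title{On the number of transitivity constraints needed\\ in the clique partitioning problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard 0-1 formulation of the clique partitioning problem on $n$ vertices has $3\binom n3$ transitivity constraints.
For nonzero edge weights, we study how many must be kept in the worst case to preserve the optimum, when they may be chosen with full knowledge of the instance.
Two thirds always suffice, and this fraction is asymptotically optimal as soon as a superlinear number of negative edges is allowed.
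With at most $m$ positive edges, where $m/n\to\infty$ and $m/n^2\to0$, the worst-case number is $(1+o(1))nm$.
In both regimes, therefore, no selection method is asymptotically better in the worst case than a simple rule that reads only signs.
With at most $m$ negative edges, the worst-case number is $\Theta(n^2\min\{m,n\})$ for general weights, but only $\Theta(m+m^3/n^3)$ for weights in $\{-1,1\}$.
This answers a question of Sukegawa on instances with many positive weights.
All upper bounds are attained in polynomial time.
\end{abstract}

\section{Introduction}

\subsection{Clique partitioning problem}

An instance of the clique partitioning problem (\texttt{CPP}) is a complete graph $(V,E)$ on $n$ vertices with weights $w:E\to\mathbb R$.
We seek a partition of $V$, into any number of parts, with the largest total weight inside the parts.
Modularity maximization and the aggregation of equivalence relations are special cases.
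So is correlation clustering~\cite{bbc}, where all weights lie in $\{-1,1\}$.

The usual formulation is due to Gr\"otschel and Wakabayashi~\cite{gw}:
\begin{align*}
\begin{array}{llll}
\text{(P)}: &\text{max.} &\displaystyle w\cdot x=\sum_{\{i,j\}\in E}w_{ij}x_{ij}\\[3ex]
&\text{s. t.} &x_{ij}+x_{jk}\le 1+x_{ik} &\text{for all distinct $i,j,k\in V$}\\
& &x\in\{0,1\}^E.
\end{array}
\end{align*}
Its feasible solutions are the incidence vectors of partitions.
We denote the displayed \emph{transitivity constraint} by $(i,j,k)$, or equivalently $(k,j,i)$, and call $j$ its \emph{middle vertex}.
Each triple of vertices carries three constraints, for a total of $3\binom n3$.

\subsection{Motivation}

For a given objective, many of these constraints can be deleted without affecting the optimum.
Dinh and Thai~\cite{dt} showed this for modularity maximization.
For general weights, Miyauchi and Sukegawa~\cite{ms} proved that $(i,j,k)$ is unnecessary when $w_{ij}$ and $w_{jk}$ are both negative; see also~\cite{mss}.
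Koshimura et al.~\cite{kwsy} used an ordering of the vertices to decide on each constraint from a single sign.
Recently, Sukegawa~\cite{suk} proved that all constraints with $w_{ij}+w_{jk}<0$ can be deleted.

These rules keep $O(nm)$ constraints when all but $m$ edges are negative.
They keep almost every constraint when almost every edge is positive.
At the end of~\cite{suk}, Sukegawa asks whether some formulation becomes smaller when many weights are positive.
He also proposes looking for reductions based on the global structure of an instance.

Both questions lead to a more basic one: how far can the deletion of constraints go?
A counterexample to a proposed rule does not settle this, since another rule may succeed on the same instance.
A dimension argument does not settle it either.
By linear programming duality, some $\binom n2$ constraints preserve the value of the linear relaxation (cf.~\cite{sas}), but this says nothing about the integer program.
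What is needed is a bound that applies to every possible selection.

\subsection{Our contribution}

For a set $S$ of transitivity constraints, let $(\mathrm P_S)$ be obtained from (P) by deleting all transitivity constraints outside $S$.
We call $S$ \emph{exact} if $(\mathrm P_S)$ and (P) have the same optimal value, and \emph{strongly exact} if they have the same optimal solutions.
Let $s(w)$ be the smallest size of an exact set.
Taking maxima over instances with $n$ vertices and nonzero weights, define
\begin{align*}
N^-(n,m)&=\max\{s(w)\mid \text{at most $m$ edges are negative}\},\\
N^+(n,m)&=\max\{s(w)\mid \text{at most $m$ edges are positive}\}.
\end{align*}
A lower bound on these numbers applies to every selection method, even one that knows all optimal solutions and has unlimited time.
Our upper bounds, on the other hand, are attained by strongly exact sets that can be constructed in polynomial time.

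The first theorem identifies the fraction of the constraints that can always be deleted.

\begin{theorem}\label{thm1}
Every instance with nonzero weights has a strongly exact set containing at most two of the three constraints on each triple.
Conversely, if $m/n\to\infty$, then
\[
N^-(n,m)=(2-o(1))\binom n3 .
\]
\end{theorem}

Thus one third of the constraints can always be deleted.
Asymptotically no more can be guaranteed, even if only $n\log\log n$ edges are negative.
At the other end of the density range, the approach of Koshimura et al.\ turns out to be optimal, including its leading constant.

\begin{theorem}\label{thm2}
If $m/n\to\infty$ and $m/n^2\to0$, then $N^+(n,m)=(1+o(1))\,nm$.
\end{theorem}

The last two theorems give the order of magnitude for every number of negative edges.
They hold with absolute constants, for all sufficiently large $n$ and all $1\le m\le\binom n2$.
We write $N^-_{\pm1}(n,m)$ for the analogue of $N^-(n,m)$ with weights restricted to $\{-1,1\}$.

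\begin{theorem}\label{thm3}
$N^-(n,m)=\Theta\bigl(n^2\min\{m,n\}\bigr)$.
\end{theorem}

\begin{theorem}\label{thm4}
$N^-_{\pm1}(n,m)=\Theta\bigl(m+m^3/n^3\bigr)$.
\end{theorem}

The answer to Sukegawa's first question therefore depends on the magnitudes of the weights.
In general, $n$ negative edges can already force cubically many constraints.
For correlation clustering, $O(m)$ constraints suffice whenever $m\le n^{3/2}$.
As for global structure, Theorems~\ref{thm1} and~\ref{thm2} show that in their regimes it can improve the worst case of the sign rules only by a lower-order term.
All these statements concern subsets of the constraints of (P), with no new variables or inequalities.

The tool behind the two sharp constants is Proposition~\ref{isolate}.
It lets us add $o(n)$ vertices to an instance so that each member of a large family of vertex sets is separated from all other vertices in some optimal partition.
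An exact set must then be exact on all these subinstances at once.

Section~\ref{pre} presents the sign rules and this tool.
Sections~\ref{sec1}--\ref{sec4} prove Theorems~\ref{thm1}--\ref{thm4}, and Section~\ref{conc} discusses what remains open.

\section{Preliminaries}\label{pre}

We identify a partition with its incidence vector and write $[g]=\{1,\dots,g\}$.
For $X\subseteq V$, let $w(X)$ be the total weight of the edges inside $X$, and let $\opt(X)$ be the optimal value of the subinstance on $X$.

\subsection{Two sign rules}

In this subsection, $V=[n]$ and all weights are nonzero.
To show that $S$ is strongly exact, it suffices to find, for each feasible solution $x$ of $(\mathrm P_S)$, a partition $y$ such that $y=x$ or $w\cdot y>w\cdot x$.
For the first rule, we obtain $y$ from the pivoting procedure of Ailon, Charikar and Newman~\cite{acn}, run in a fixed order.

\begin{proposition}\label{ruleA}
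Suppose that every negative edge has an endpoint in $[t]$, where $t=n$ is allowed.
For all $i<j<k$ with $i\le t$, put
\[
(i,j,k)\text{ and }(i,k,j)\quad\text{if }w_{jk}>0,\qquad\qquad (j,i,k)\quad\text{if }w_{jk}<0
\]
into $S$.
Then $S$ is strongly exact, and $|S|\le\min\{2\binom n3,\,tn^2\}$.
\end{proposition}

\begin{proof}
The size bound is immediate.
Let $x$ be feasible for $(\mathrm P_S)$.
While $[t]$ contains an unassigned vertex, take the smallest one, say $i$, as the pivot.
Form a part from $i$ and all unassigned $j$ with $x_{ij}=1$.
In a final round, put all remaining vertices into one part.
Call the resulting partition $y$.

Suppose that $y_{jk}\ne x_{jk}$, and consider the first round that assigns $j$ or $k$.
If it is the final round, then $y_{jk}=1$ and $w_{jk}>0$.
Otherwise its pivot $i$ differs from $j$ and $k$, because the edges from the pivot to unassigned vertices keep their values.
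Hence $i<j,k$, and there are two cases.
\begin{itemize}
\item Both vertices join $i$. Then $y_{jk}=1$ and $x$ violates $(j,i,k)$, so $w_{jk}>0$.
\item Only one of them, say $j$, joins $i$. Then $y_{jk}=0$ and $x$ violates $(i,j,k)$, so $w_{jk}<0$.
\end{itemize}
Thus every change from $x$ to $y$ strictly increases the objective.
\end{proof}

This proves the upper bound of Theorem~\ref{thm1}.
It also proves that of Theorem~\ref{thm3}, since $m$ edges can be covered by at most $\min\{m,n\}$ vertices.
The upper bound of Theorem~\ref{thm2} comes from a rule of the type introduced in~\cite{kwsy}; we include the short proof.

\begin{proposition}\label{ruleB}
The constraints $(i,j,k)$ with $i<k$ and $w_{jk}>0$ form a strongly exact set.
If there are $m$ positive edges, then for the given vertex order or its reverse, this set has at most $(n-2)m$ members.
\end{proposition}

\begin{proof}
Let $x$ satisfy these constraints, and let $H$ be the graph of positive edges with $x_e=1$.
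We show by induction on the length that the ends $i<k$ of any path in $H$ satisfy $x_{ik}=1$.
If the path has at least two edges and $j$ precedes $k$ on it, then $x_{ij}=x_{jk}=1$, and $(i,j,k)$ gives $x_{ik}=1$.
Hence the partition into components of $H$ arises from $x$ by setting only negative edges to zero.
The sizes of the sets for the two orders sum to $2(n-2)m$.
\end{proof}

\subsection{Witnesses and levels}

A \emph{witness} is a vector $x\in\{0,1\}^E$ with $w\cdot x>\opt(V)$.
A set $S$ is exact if and only if every witness violates a member of $S$.

\begin{observation}\label{pad}
The number $s(w)$ does not decrease when we add vertices whose edges all have weight zero, or when we perturb $w$ by a sufficiently small amount.
\end{observation}

\begin{proof}
A witness extended by zeros is still a witness and violates the same constraints.
There are finitely many witnesses, and each remains one under a small perturbation.
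\end{proof}

In the lower bounds for general weights, we may therefore use zero weights and fewer than $n$ vertices.
At the end we add the missing vertices and give every zero edge a tiny weight of the sign that is not being counted.

We often specify weights by \emph{levels} $w^1,\dots,w^r$.
This means $w=\sum_iK^{r-i}w^i$ for a sufficiently large $K$.
The optimal partitions for $w$ are then those that maximize $(w^1\cdot y,\dots,w^r\cdot y)$ lexicographically.
The sign of an edge is its sign at the first level where it is nonzero.
Edges not mentioned at a level have weight zero there.

\subsection{Control units}

Let $P$ be a finite set of \emph{bits}, and let $z_0,z_1$ be two further vertices, called \emph{anchors}.
For $\xi\in\{0,1\}^P$ and $t\in\{0,1\}$, put $Z_t(\xi)=\{z_t\}\cup\{p\in P\mid\xi_p=t\}$.
A \emph{quadratic function} is a polynomial of degree at most two on $\{0,1\}^P$, written in multilinear form.

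We use the classical correspondence between quadratic functions and cuts; see~\cite{bh}.
Given a quadratic function $\Psi$, define weights $w[\Psi]$ as follows.
A term $c\,\xi_p$ contributes $c$ to $\{p,z_1\}$.
A term $c\,\xi_p\xi_{p'}$ contributes $c/2$ to each of $\{p,p'\}$, $\{p,z_1\}$ and $\{p',z_1\}$.
Since
\[
2\xi_p\xi_{p'}=\mathbf 1[\xi_p=\xi_{p'}]+\xi_p+\xi_{p'}-1,
\]
the partition $\{Z_0(\xi),Z_1(\xi)\}$ has weight $\Psi(\xi)$ plus a constant.

Now let $\Phi$ be a nonnegative quadratic function that has a zero.
We call its zeros \emph{states}.
The \emph{control unit} of $\Phi$ is the instance on $P\cup\{z_0,z_1\}$ with three levels: weight $-1$ on $\{z_0,z_1\}$; weight $1$ on every edge between a bit and an anchor; and $w[-\Phi]$.

\begin{observation}\label{unit}
The optimal partitions of a control unit are the partitions $\{Z_0(\xi),Z_1(\xi)\}$ for which $\xi$ is a state.
Its only negative edges are $\{z_0,z_1\}$ and the edges $\{p,p'\}$ such that $\xi_p\xi_{p'}$ has a positive coefficient in $\Phi$.
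\end{observation}

\begin{proof}
The first level separates the anchors, the second puts every bit with an anchor, and the third minimizes $\Phi$.
Edges between bits and anchors are positive because of the second level.
\end{proof}

One example will be used repeatedly.
The \emph{selector} on $[g]$ has $6g$ bits $\xi_{i,r},\pi_{i,r}$, for $i\in[g]$ and $r\in[3]$.
With $\pi_{0,r}=0$, its function is
\[
\sum_{i,r}(\pi_{i,r}-\pi_{i-1,r}-\xi_{i,r})^2+\sum_r(1-\pi_{g,r})+\sum_i\sum_{r<r'}\xi_{i,r}\xi_{i,r'} .
\]
This function has $O(g)$ monomials.
Its states correspond to the ordered triples $(i_1,i_2,i_3)$ of distinct elements of $[g]$, with $\xi_{i,r}=1$ exactly when $i=i_r$.

We next attach a control unit to a given instance with vertex set $W$ and weights $w$.
For each $u\in W$, choose an affine function $\ell_u(\xi)$ with integer coefficients.
Let $W_+(\xi)$, $W_-(\xi)$ and $W_0(\xi)$ consist of the vertices $u$ for which $\ell_u(\xi)$ is positive, negative and zero, respectively.

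\begin{proposition}\label{isolate}
Suppose that the following conditions hold.
\begin{itemize}
\item[(C1)] The multiset $\{\ell_u(\xi)\mid u\in W\}$ is the same for all states $\xi$.
\item[(C2)] On the states, $w(W_+(\xi))+w(W_-(\xi))+\opt(W_0(\xi))$ agrees with a quadratic function $\Psi(\xi)$.
\end{itemize}
Then $w$ extends to $W\cup P\cup\{z_0,z_1\}$ so that, for every exact set $S$ and every state $\xi$, the members of $S$ inside $W_0(\xi)$ form an exact set for the subinstance on $W_0(\xi)$.

Every new edge of nonzero weight is incident with an anchor, or is an edge $\{u,p\}$ with $\xi_p$ occurring in $\ell_u$, or is an edge $\{p,p'\}$ with $\xi_p\xi_{p'}$ occurring in $\Phi$ or $\Psi$.
\end{proposition}

\begin{proof}
We use three levels.
The first is the control unit of $\Phi$.
It forces a state $\xi$ and leaves the vertices of $W$ unrestricted.

For the second level, write $\ell_u=c_0+\sum_pc_p\xi_p$ and set
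\[
w^2_{up}=2c_p,\qquad w^2_{uz_1}=2c_0-1,\qquad w^2_{uz_0}=-2c_0-2\sum_pc_p-1 .
\]
Vertex $u$ contributes $2\ell_u(\xi)-1$ if it joins $z_1$, contributes $-2\ell_u(\xi)-1$ if it joins $z_0$, and contributes $0$ otherwise.
As $\ell_u(\xi)$ is an integer, exactly one of these three options is best.
Thus $W_+(\xi)$ joins $z_1$, $W_-(\xi)$ joins $z_0$, and $W_0(\xi)$ avoids both anchors.
By (C1), the resulting value is the same for all states.

The third level consists of the original weights on $W$ together with $w[-\Psi]$.
For a given state, it is maximized by partitioning $W_0(\xi)$ optimally.
By (C2), this maximum is again the same for all states.

Consequently, for every state $\xi$, the parts $Z_1(\xi)\cup W_+(\xi)$ and $Z_0(\xi)\cup W_-(\xi)$, together with an optimal partition of $W_0(\xi)$, form an optimal partition of the extended instance.
Replace its restriction to $W_0(\xi)$ by any witness for that subinstance.
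The result is a witness for the extended instance, and it violates exactly the same constraints as the smaller witness.
One of these constraints must lie in $S$.
\end{proof}

\section{Proof of Theorem~\ref{thm1}}\label{sec1}

\subsection{Strategy}

By Proposition~\ref{ruleA}, only the lower bound remains.
Suppose that a triple lacks the two constraints $(a,b,c)$ and $(a,c,b)$, and that the same is true with another vertex $a'$ in place of $a$.
Then the path $a,b,c,a'$ violates no retained constraint.
We choose the weights so that many such paths are witnesses on their four vertices.
Proposition~\ref{isolate} then turns them into witnesses for the whole instance.

\subsection{Outline}

Let $n$ be large, and set
\[
q=\bigl\lfloor\min\{n,m/n\}^{1/8}\bigr\rfloor,\qquad g=\Bigl\lfloor\frac{n-q^4-2}{q+6}\Bigr\rfloor,\qquad W=[g]\times[q].
\]
Then $g,q\to\infty$ and $|W|=(1-o(1))n$.
We view $W$ as a grid with $g$ rows and $q$ columns.

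\begin{claim}\label{cl1}
There is a symmetric function $f:[q]^2\to(1,2)$ with the following property.
For all distinct $\beta,\gamma\in[q]$, every subset of $[q]\setminus\{\beta,\gamma\}$ with at least $4\sqrt q$ elements contains $\alpha,\alpha'$ such that $f(\alpha,\beta)>f(\alpha',\beta)$ and $f(\alpha',\gamma)>f(\alpha,\gamma)$.
\end{claim}

Give weight $-10$ to every edge within a row.
Give weight $f(\alpha,\beta)$ to the edge between $(i,\alpha)$ and $(j,\beta)$ when $i\ne j$.
Call a quadruple $(a,a',b,c)$ in $W$ \emph{admissible} if its four columns are distinct, $a$ and $a'$ share a row, and $a,b,c$ lie in three distinct rows.

\begin{claim}\label{cl2}
Let $(a,a',b,c)$ be admissible, with $w_{ab}>w_{a'b}$ and $w_{a'c}>w_{ac}$.
Then every exact set for the subinstance on these four vertices contains $(a,b,c)$ or $(a',c,b)$.
\end{claim}

\begin{claim}\label{cl3}
The instance on $W$ has an extension with at most $n$ vertices and at most $m$ negative edges in which every exact set restricts to an exact set on every admissible quadruple.
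\end{claim}

The claims are proved in Section~\ref{claims}.
Let $S$ be an exact set for the extension in Claim~\ref{cl3}.
Call a triple in $W$ \emph{generic} if its rows are distinct and its columns are distinct.
There are $(1-o(1))\binom n3$ generic triples.
Say that $a$ is \emph{free} for $\{b,c\}$ if $\{a,b,c\}$ is generic and $S$ contains neither $(a,b,c)$ nor $(a,c,b)$.

For a fixed pair $\{b,c\}$, each row has fewer than $4\sqrt q$ free vertices.
Otherwise Claim~\ref{cl1} would give two free vertices $a,a'$ satisfying the assumptions of Claim~\ref{cl2}, which is impossible.

If a generic triple has at most one constraint in $S$, then two of its constraints are missing.
Let $b$ and $c$ be their middle vertices; the third vertex is then free for $\{b,c\}$.
The number of such triples is therefore at most
\[
\binom n2\cdot g\cdot4\sqrt q=O(n^3/\sqrt q)=o(n^3).
\]
Every other generic triple has at least two constraints in $S$, so $|S|\ge(2-o(1))\binom n3$.
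By Observation~\ref{pad}, this proves Theorem~\ref{thm1}.

\subsection{Proof of the claims}\label{claims}

\subsubsection{Claim~\ref{cl1}}

We use the standard first-moment bound for increasing subsequences of a random permutation.
Choose the values $f(\alpha,\beta)$ with $\alpha\le\beta$ independently and uniformly from $(1,2)$, and let $t=\lceil4\sqrt q\rceil$.
For distinct $\beta,\gamma$, the functions $f(\cdot,\beta)$ and $f(\cdot,\gamma)$ order a given set of $t$ other columns in the same way with probability $1/t!$.
Hence the required property fails with probability at most
\[
q^2\binom qt\frac1{t!}\le q^2\Bigl(\frac{e^2q}{t^2}\Bigr)^t\le q^22^{-t},
\]
which is less than $1$ for large $q$.

\subsubsection{Claim~\ref{cl2}}

Let $x$ be the incidence vector of the path $a,b,c,a'$.
Its weight is $T=w_{ab}+w_{bc}+w_{a'c}>3$, and it violates only the two constraints in the claim.
It suffices to show that every partition has weight less than $T$.

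A partition that joins $a$ and $a'$ has weight at most $-10+5\cdot2=0$.
All other edges are positive, so among the remaining partitions we need only consider those with two parts.
Their weights are
\[
w_{ab}+w_{bc}+w_{ac},\qquad w_{a'b}+w_{bc}+w_{a'c},\qquad w_{ab}+w_{a'c},\qquad w_{a'b}+w_{ac}.
\]
Each is less than $T$, by the assumed inequalities and $w_{bc}>0$.

\subsubsection{Claim~\ref{cl3}}

Take a selector on the rows.
Add one bit $\eta_\tau$ for each tuple $\tau=(\alpha,\alpha',\beta,\gamma)$ of distinct columns, and let $\Phi$ be the function of the selector plus $(\sum_\tau\eta_\tau-1)^2$.
A state consists of three distinct rows $i_1,i_2,i_3$ and one tuple $\tau$.

Let $\rho_\tau(\lambda)$ equal $1$ for $\lambda\in\{\alpha,\alpha'\}$, $2$ for $\lambda=\beta$, $3$ for $\lambda=\gamma$, and $4$ otherwise.
Define
\[
\ell_{(i,\lambda)}=\xi_{i,1}+2\xi_{i,2}+3\xi_{i,3}-\sum_\tau\rho_\tau(\lambda)\,\eta_\tau .
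\]
In the state above,
\[
W_0=\{(i_1,\alpha),\,(i_1,\alpha'),\,(i_2,\beta),\,(i_3,\gamma)\}.
\]
Every admissible quadruple arises in this way.

The arrays $(\ell_u)$ of any two states differ by permutations of the rows and of the columns, so (C1) holds.
The weights are invariant under row permutations.
Hence the quantity in (C2) depends only on $\tau$, and on the states it is a linear function of the bits $\eta_\tau$.
Proposition~\ref{isolate} therefore applies.

The extension has at most $gq+6g+q^4+2\le n$ vertices.
There are at most $nq$ negative edges inside $W$.
The number of new nonzero edges is at most $2n+n(q^4+3)+O(g+q^8)$.
The total is $O(nq^4)=O(\sqrt{nm})$, which is at most $m$ for large $n$.

\section{Proof of Theorem~\ref{thm2}}\label{sec2}

\subsection{Outline}

By Proposition~\ref{ruleB}, it again suffices to prove the lower bound.
We construct an instance in which almost every edge must be the right-hand side of about $2m/n$ constraints.

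Let $c$ be a sufficiently large absolute integer constant, and set
\[
q=\lfloor m/n\rfloor-c,\qquad g=\Bigl\lfloor\frac{n-6q-2}{q+6}\Bigr\rfloor,\qquad W=[g]\times[q].
\]
The assumptions on $m$ give $g,q\to\infty$ and $|W|=(1-o(1))n$.
Arrange the rows in a cycle.
Give weight $1$ to all edges between consecutive rows, and weight $-\delta$ to all other edges, where $\delta=1/g^2$.
For distinct rows $i_1,i_2,i_3$ and distinct columns $\lambda_1,\lambda_2,\lambda_3$, let
\begin{equation}\label{U}
U=\{(i_1,\lambda_1),(i_2,\lambda_2)\}\cup\{(i,\lambda_3)\mid i\ne i_1,i_2,i_3\}.
\end{equation}
This set has one vertex in every row except $i_3$.
Its positive edges form a spanning path, and its negative edges have total weight greater than $-1$.
Splitting $U$ loses an edge of the path, so the partition with a single part is optimal on $U$.

\begin{claim}\label{cl4}
The instance on $W$ has an extension with at most $n$ vertices and at most $m$ positive edges in which every exact set restricts to an exact set on every set of the form~\eqref{U}.
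\end{claim}

Let $S$ be exact for this extension.
Fix $a=(i_1,\lambda_1)$ and $b=(i_2,\lambda_2)$ in distinct, nonconsecutive rows and in distinct columns, so that $w_{ab}<0$.
Fix a third column $\lambda_3$.

For any third row $i_3$, consider the vector on $U$ that equals $1$ on every edge except $\{a,b\}$.
It is a witness, and it violates only constraints of the form $(a,j,b)$.
Hence $S$ contains $(a,j,b)$ for some $j$ in column $\lambda_3$ outside the rows $i_1,i_2,i_3$.
Repeating the argument with the row of $j$ as $i_3$ gives a second such vertex in the same column.

Thus $x_{ab}$ is on the right-hand side of at least $2(q-2)$ members of $S$.
There are $(1-o(1))n^2/2$ such pairs $\{a,b\}$, so
\[
|S|\ge(1-o(1))n^2q=(1-o(1))nm.
\]
Observation~\ref{pad} completes the proof of Theorem~\ref{thm2}.

\subsection{Proof of Claim~\ref{cl4}}

Let $\Phi$ be the sum of the functions of two selectors.
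The first selects rows through bits $\xi_{i,r}$, and the second selects columns through bits $\eta_{\lambda,r}$.
Define
\[
\ell_{(i,\lambda)}=(3-2\xi_{i,1}-\xi_{i,2}+\xi_{i,3})-(\eta_{\lambda,1}+2\eta_{\lambda,2}+3\eta_{\lambda,3}).
\]
In a state, the first bracket equals $1,2,4$ on rows $i_1,i_2,i_3$, and $3$ elsewhere.
The second equals $1,2,3$ on columns $\lambda_1,\lambda_2,\lambda_3$, and $0$ elsewhere.
Hence $W_0$ is the set~\eqref{U}, and (C1) holds.

The numbers $|W_+|$, $|W_-|$ and $\opt(W_0)$ are the same for all states.
Let $n_i^\pm$ be the number of vertices of $W_\pm$ in row $i$.
It depends only on which, if any, of $\xi_{i,1},\xi_{i,2},\xi_{i,3}$ equals $1$.
On the states, it is therefore an affine function of these three bits.
Up to an additive constant, the quantity in (C2) is
\[
(1+\delta)\sum_{i}\bigl(n_i^+n_{i+1}^++n_i^-n_{i+1}^-\bigr),
\]
with indices modulo $g$.
This is a quadratic function with $O(g)$ monomials.

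Proposition~\ref{isolate} gives an extension with $gq+6g+6q+2\le n$ vertices.
It has at most $8n+O(g+q)$ new nonzero edges, which is at most $cn$ if $c$ is large enough.
The number of positive edges is then at most $gq^2+cn\le n(q+c)\le m$.

\section{Proof of Theorem~\ref{thm3}}\label{sec3}

\subsection{Strategy}

The upper bound follows from Proposition~\ref{ruleA}.
For the lower bound we need a different construction, because when $m=o(n)$ most vertices have no negative edge.
We use two sets $B=\{b_1,\dots,b_d\}$ and $C=\{c_1,\dots,c_d\}$, joined by light positive edges, and $h$ pairs of \emph{terminals} $s_i,t_i$.
Any vertex of $B$ and any vertex of $C$ will be able to join terminals in an optimal partition, with a free choice of which terminals they join.

\subsection{Outline}

\begin{claim}\label{cl5}
There is an absolute constant $\kappa\ge1$ with the following property.
For every $d\ge1$ and every power of two $h\ge4$, there is an instance with at most $4d+\kappa h$ vertices and at most $\kappa h$ negative edges such that:
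\begin{itemize}
\item all edges between $B$ and $C$ are positive;
\item for all $b\in B$, $c\in C$ and $I\subseteq[h]$ with $|I|=3h/4$, some optimal partition has both $\{b\}\cup\{s_i\mid i\in I\}$ and $\{c\}\cup\{t_i\mid i\in I\}$ as parts.
\end{itemize}
\end{claim}

Setting $x_{bc}=1$ in such a partition gives a witness.
It violates only the constraints $(s_i,b,c)$ and $(b,c,t_i)$ with $i\in I$.
Fix an exact set $S$ and a pair $(b,c)$.
The indices $i$ for which one of these two constraints lies in $S$ must meet every set $I$ of size $3h/4$, so there are more than $h/4$ of them.
Summing over the pairs gives $|S|\ge d^2h/4$.

If $m\ge4\kappa$ and $n$ is large, take $d=\lfloor n/8\rfloor$, and let $h$ be the largest power of two not exceeding $\min\{m,n/2\}/\kappa$.
By Observation~\ref{pad}, this gives $N^-(n,m)=\Omega(n^2\min\{m,n\})$.

If $m<4\kappa$, it suffices to obtain $\Omega(n^2)$ with one negative edge.
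Take the vertex set $\{s,t\}\cup B\cup C$, with the same $d$, and three levels: weight $-1$ on $\{s,t\}$; weight $1$ from $s$ to $B$ and from $t$ to $C$; and weight $1$ between $B$ and $C$.
The optimal partition has parts $\{s\}\cup B$ and $\{t\}\cup C$.
Adding one edge $\{b,c\}$ gives a witness.
The left-hand side of each constraint it violates consists of $\{b,c\}$ and an edge inside a part.
These $d^2$ witnesses therefore violate disjoint sets of constraints, which proves Theorem~\ref{thm3}.

\subsection{Proof of Claim~\ref{cl5}}

We use three disjoint control units.
The first has bits $\xi_0,\dots,\xi_d$ and function
\[
(1-\xi_0)+\xi_d+\sum_{j=1}^d\xi_j(1-\xi_{j-1}).
\]
Its states are the nonincreasing sequences from $1$ to $0$.
A state \emph{selects} the unique $b_j$ with $\xi_{j-1}\ne\xi_j$.
By Observation~\ref{unit}, this unit has just one negative edge.
The second unit is a copy of the first and selects a vertex of $C$.

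The third unit is built on a complete binary tree whose leaves carry bits $\eta_1,\dots,\eta_h$.
A node $v$ at height $r$ carries $r+1$ bits, which encode an integer $y_v$ in binary; at the $i$th leaf, $y_v=\eta_i$.
The function is
\[
(y_{\mathrm{root}}-h/4)^2+\sum_v(y_v-y_{v'}-y_{v''})^2,
\]
where the sum is over the internal nodes and $v',v''$ are the children of $v$.
The numbers of bits and monomials are $O\bigl(\sum_r(r+1)^2h/2^r\bigr)=O(h)$.
The states correspond to the sets $I=\{i\mid\eta_i=0\}$ of size $3h/4$.
Let $z$ be the anchor $z_1$ of this unit.

We define five levels, and describe at each level the partitions that remain optimal.

\paragraph{Level 1}
Use the weights of the three units, and put weight $-1$ between anchors of different units.
Each unit is then in an arbitrary state, and the six anchors lie in different parts.

\paragraph{Level 2}
Join each of $s_i,t_i$ to the bit $\eta_i$ with weight $2$, to $z$ with weight $-1$, and to the other five anchors with weight $-3$.
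If $i\notin I$, these two terminals must join $z$, where each contributes $1$.
If $i\in I$, joining any anchor gives a negative contribution, so they lie in parts without anchors.
The value is $h/2$ for all states.

\paragraph{Level 3}
Put weight $-1$ on each edge $\{s_i,t_i\}$.
This separates $s_i$ from $t_i$ for all $i\in I$.
The value is $-h/4$ for all states.

\paragraph{Level 4}
Join $b_j$ to the bits $\xi_{j-1}$ and $\xi_j$ of the first unit with weight $h/2$ each, and to every $s_i$ with weight $1$.
Join $c_j$ in the same way to the second unit and to every $t_i$.

An unselected vertex of $B$ contributes $h$ in the part containing its two bits, and at most $3h/4$ in any other part.
The selected vertex $b$ contributes at most $h/2$ in a part with an anchor.
In any other part it contributes at most $3h/4$, with equality exactly when that part contains all $s_i$ with $i\in I$.
The same holds for $C$ and its selected vertex $c$.

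For every choice of states, these maxima can be attained simultaneously, and their sum does not depend on the states.
The parts without anchors are then exactly $\{b\}\cup\{s_i\mid i\in I\}$ and $\{c\}\cup\{t_i\mid i\in I\}$.
They are distinct because of Level~3.

\paragraph{Level 5}
Put weight $1$ on all edges between $B$ and $C$.
None of the remaining partitions has such an edge inside a part, so all of them are optimal.

\medskip
All choices of $b$, $c$ and $I$ occur.
The instance has $4d+O(h)$ vertices.
Its negative edges are the $15$ edges between anchors, $O(h)$ edges in the third unit, and $13h$ edges at terminals.
This proves the claim.

\section{Proof of Theorem~\ref{thm4}}\label{sec4}

\subsection{Strategy}

When few weights are $-1$ and all others are $1$, the vertices with few negative edges should form a single part.
We choose constraints so that every gain from breaking this structure can be charged to positive edges lost inside that part.

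\subsection{Upper bound}

Suppose that there are at most $m$ negative edges.
If $m>n^2/20000$, keep all $O(n^3)=O(m^3/n^3)$ constraints.
Otherwise, let $D$ be the set of vertices incident with more than $n/100$ negative edges, and let $G=V\setminus D$.
Then $d=|D|\le200m/n\le n/100$.
Let $S$ consist of the following constraints.
\begin{itemize}
\item[(S1)] For each negative edge $\{g,g'\}$ in $G$, three constraints $(g,z,g')$ with $z\in G$.
They are chosen so that all edges on the left-hand sides of this family are positive and distinct.
\item[(S2)] For each $u\in D$, choose nine \emph{centers} in $G$, using each vertex as a center at most once overall.
Include $(u,z,g)$ and $(u,g,z)$ for every center $z$ of $u$ and every $g\in G\setminus\{z\}$.
\item[(S3)] Write $D=\{u_0,\dots,u_{d-1}\}$, and fix distinct $g_0,\dots,g_{d-1}\in G$.
For $i<j$, include all three constraints on $\{u_i,u_j,g_{(i+j)\bmod d}\}$.
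\item[(S4)] All constraints inside $D$.
\end{itemize}

The family (S1) can be chosen greedily, never reusing a vertex as a middle vertex once it has been used as one at least $n/20$ times.
At most $60m/n\le0.003n$ vertices become unavailable for this reason.
At any vertex of $G$, the number of negative or already used edges is at most
\[
\frac n{100}+\frac{3n}{100}+2\Bigl(\frac n{20}+1\Bigr)=0.14n+2 .
\]
Including $D$, $g$ and $g'$, fewer than $0.3n+6$ candidates for $z$ are excluded, so a choice always exists.
In total,
\[
|S|\le3m+18dn+3\binom d2+3\binom d3=O(m+m^3/n^3).
\]

Let $x$ be feasible for $(\mathrm P_S)$.
For $u\in D$, let $t_u\in\{0,1\}$ be a most frequent value of $x_{ug}$ over $g\in G$.
Call $\{u,g\}$ \emph{exceptional} if $x_{ug}\ne t_u$.
Let $\mu_u$ count the exceptional edges at $u$, and put $\mu=\sum_u\mu_u$.
Let $L$ be the number of edges in $G$ on which $x$ is zero.

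Define a partition $y$ as follows.
One part is $G\cup\{u\in D\mid t_u=1\}$.
On the remaining vertices, $y$ agrees with $x$, which is a partition there by (S4).
We compare $y$ with $x$ on three classes of edges.

\paragraph{Edges in $G$}
By (S1), each negative edge with value zero forces three positive edges to have value zero, and no positive edge is counted twice.
At least $3L/4$ of the $L$ zero edges are therefore positive.
The objective increases by at least $L/2$ on this class.

\paragraph{Edges between $G$ and $D$}
Only the exceptional edges change, so the loss is at most $\mu$.

\paragraph{Edges in $D$}
Suppose that $\{u_i,u_j\}$ changes.
Then either $t_{u_i}=t_{u_j}=1$ and $x_{u_iu_j}=0$, or $t_{u_i}\ne t_{u_j}$ and $x_{u_iu_j}=1$.
In both cases, (S3) forces one of the edges from $u_i,u_j$ to $g_{(i+j)\bmod d}$ to be exceptional.
That exceptional edge determines the pair $\{i,j\}$.
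The loss on this class is thus also at most $\mu$.

\medskip
Finally, let $z$ be a center of $u$.
At least $\mu_u$ vertices $g\in G$ satisfy $x_{ug}\ne x_{uz}$, and each of them has $x_{zg}=0$ by (S2).
Summing over all centers gives $9\mu\le2L$.
Hence
\[
w\cdot y-w\cdot x\ge L/2-2\mu\ge L/18 .
\]
If $L=0$, then $\mu=0$ and no edge changes.
Therefore $S$ is strongly exact.

\subsection{Lower bound}

First, place $m'=\min\{m,\lfloor n^2/20000\rfloor\}$ negative edges so that no vertex is incident with more than $n/100$ of them.
Then $D$ is empty, and the argument above shows that the partition with one part is optimal.
Setting one negative edge to zero gives a witness that violates only constraints with this edge on the right-hand side.
Hence $s(w)\ge m'=\Omega(m)$.

Next, let $d=\lfloor m/(2n)\rfloor$.
We may assume $d\ge3$, since otherwise $m^3/n^3=O(1)$.
Take disjoint sets $A,B$ of size $d$, and let $R$ be the set of remaining vertices.
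Give weight $1$ to the edges inside $R$ and to the edges between $A$ and $B$.
Give weight $-1$ to the other edges, of which there are at most $2dn\le m$.

An optimal partition has $R$ as a part.
A part with $\alpha$ vertices of $A$ and $\beta$ vertices of $B$ has weight
\[
\alpha\beta-\binom\alpha2-\binom\beta2=\frac{\alpha+\beta-(\alpha-\beta)^2}2\le\frac{\alpha+\beta}2 .
\]
Thus $\opt(V)\le w(R)+d$.

Take two disjoint paths $a,b,a'$ and $b',a'',b''$, where $a,a',a''\in A$ and $b,b',b''\in B$.
Add a perfect matching between the other vertices of $A$ and $B$, and all edges inside $R$.
This vector has weight $w(R)+d+1$ and violates only $(a,b,a')$ and $(b',a'',b'')$.
Hence an exact set either contains all $d\binom d2$ constraints of the first form, or misses one of them and contains all $(d-2)\binom{d-1}2$ constraints of the second form that are disjoint from it.
So $s(w)=\Omega(m^3/n^3)$, and Theorem~\ref{thm4} follows.

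\section{Concluding Remarks}\label{conc}

We have determined, asymptotically, the largest fraction of transitivity constraints that an instance can need, and the worst-case order of magnitude for every number of negative edges.
The leading constant is not determined here when at most a fixed fraction $p\in(0,1)$ of the edges is positive.
Proposition~\ref{ruleB} keeps at most a fraction $p$ of the constraints.
Proposition~\ref{ruleA}, with $t=n$ and a random order, keeps at most a fraction $(1+p)/3$ in expectation.
We do not know whether the smaller of these two bounds is tight.

The instances behind Theorems~\ref{thm1}--\ref{thm3} are specially constructed and use weights of very different magnitudes.
They do not exclude large reductions on typical data, and Theorem~\ref{thm4} shows that restricting the weights can change the answer completely.
It would be useful to know how the worst case depends on the ratio between the largest and smallest absolute weights.
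We have not run numerical experiments, so the effect of the new formulations on solver time remains to be tested.

\end{document}
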